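# Barycenter Path Following Without Curvature or Slope Limits for Two or More Circling Underactuated AUVs – With Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n\ge2$ identical, slender, underactuated autonomous underwater vehicles whose barycenter is to follow a smooth path in an unknown constant current. The stability theorem of Matouš, Pettersen and Paliotta for this problem limits the curvature of the path, its slope, and the lookahead distance. For generic inertia parameters, we give a controller that needs none of these limits. Each vehicle circles its place in the formation, and the circling motions cancel in the barycenter. The path-following error converges to zero from every initial state, at an exponential rate independent of that state. Sway and heave stay bounded, and the formation is kept asymptotically to any prescribed tolerance $\varepsilon$. The controller requires a common clock, unsaturated actuators, and a cruise speed that is large compared with the current and with the desired speed and acceleration of the formation. It uses turning rates of order $1/\varepsilon$, which is optimal at a given cruise speed. We also show that, for forward motion at constant path speed, a curvature condition is unavoidable if $n=1$ or $\varepsilon=0$.

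## I. Introduction

A torpedo-shaped autonomous underwater vehicle (AUV) has no actuators in sway and heave, so it slips whenever it turns. Path-following theorems therefore usually restrict how sharply the path may bend. This paper asks whether the restriction is needed when the path is followed by the barycenter of a fleet.

Null-space-based behavioral (NSB) control was applied to formations of marine vessels in [2] and combined with line-of-sight (LOS) guidance in [3]. Matouš, Pettersen and Paliotta [1] extended the combination to $n$ AUVs with five degrees of freedom (DOFs). Their theorem asserts uniform semi-global exponential stability (USGES) of the path-following error, with bounded sway and heave, under three restrictions:

- the horizontal and vertical curvatures are below $\frac n2|Y/X|$, where $X$ and $Y$ are the coefficients of the sway or heave equation;
- the lookahead distance exceeds a threshold that depends on the curvature;
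- the slope of the path is below $\pi/4$.

That theorem does not cover formation keeping or collision avoidance. Later work treats six DOFs and includes formation keeping in the stability analysis [4], and distributes the algorithm [5]. These designs aim at an exact formation, so each vehicle must be able to follow the curve traced by its own place in it. Bounds on turning also appear in the planar results [6], [7].

Other methods relax the objective or simplify the vehicle. The hand position approach controls a point ahead of the vehicle, under conditions that keep the rotational dynamics bounded [8]. Arbitrary trajectories can be tracked with a small residual error by backstepping [9] or by oscillatory inputs [10], [11]. The centroid of a group of constant-speed planar unicycles can track a slower target [12], [13], but unicycles do not slip.

We obtain zero asymptotic barycenter error for the dynamic model of [1], with none of the three restrictions, for every $n\ge2$ (Theorem 1). The vehicles ultimately move forward at nearly constant surge speed and stay within a prescribed distance of the formation. Collisions are avoided under a separation condition (Corollary 1). To our knowledge, earlier results do not give exact barycenter path following of such paths for this model.

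We take from [12], [13] the idea of letting fast individual motions cancel in the centroid. Plain circling does not suffice here, because sideslip puts a lower bound on the turning radius. We therefore turn each vehicle by a periodic variation of its surge and sway, a geometric phase effect of the kind used in [14]. The main new step is an explicit periodic motion, or *gait*, that is arbitrarily small in space and also keeps the unactuated dynamics bounded, with a margin independent of its size.

The result has a price. The vehicles must be identical, share a clock, and travel faster than the barycenter. Tight tolerances call for large inputs. We also exclude one degenerate value of the inertia parameters.

Sections II and III give the model and the objectives. Section IV constructs the controller, and Section V analyzes it. Section VI proves two limits that apply to every controller, and Section VII concludes.

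## II. Model

### A. Vehicle Model in Vector-Matrix Form

A vehicle has position $\mathbf p\in\mathbb R^3$, pitch $\theta\in(-\pi/2,\pi/2)$ and yaw $\psi\in\mathbb R$. Its rotation matrix is $\mathbf R(\theta,\psi)=\mathbf R_z(\psi)\mathbf R_y(\theta)=[\mathbf r_u,\mathbf r_v,\mathbf r_w]$. Let $\mathbf V_c$ be the constant current and $\boldsymbol\nu_1$ the linear velocity over ground in the body frame. Throughout, $u,v,w$ denote the *relative* surge, sway and heave velocities,
$$[u,v,w]^{\rm T}=\boldsymbol\nu_1-\mathbf R^{\rm T}\mathbf V_c .$$
With $\boldsymbol\nu_r=[u,v,w,q,r]^{\rm T}$, the model [1, eqs. (4)–(5)] reads
$$\dot{\mathbf p}=\mathbf R[u,v,w]^{\rm T}+\mathbf V_c,\qquad \dot\theta=q,\qquad \dot\psi=r/\cos\theta,\tag{1}$$
$$\mathbf M\dot{\boldsymbol\nu}_r+\mathbf C(\boldsymbol\nu_r)\boldsymbol\nu_r+\mathbf D\boldsymbol\nu_r+\mathbf g(\theta)=\mathbf B\mathbf f.\tag{2}$$
As in [1], the body origin is placed so that $\mathbf M^{-1}\mathbf B\mathbf f=[f_u,0,0,t_q,t_r]^{\rm T}$, and $f_u,t_q,t_r$ can be chosen freely. Units are fixed once, and all quantities are treated as dimensionless.

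### B. Vehicle Model in Component Form

Define the momentum
$$\mathbf P=[m_{11}u,\ m_{22}v+m_{25}r,\ m_{33}w+m_{34}q]^{\rm T}.$$
The first three rows of (2) are
$$\dot{\mathbf P}=-\begin{bmatrix}0\\q\\r\end{bmatrix}\times\mathbf P-\begin{bmatrix}d_{11}u\\d_{22}v+d_{25}r\\d_{33}w+d_{34}q\end{bmatrix}+\begin{bmatrix}m_{11}f_u\\m_{25}t_r\\m_{34}t_q\end{bmatrix}.\tag{3}$$
Together with the other two rows, listed in Appendix I, they give
$$\dot v=X_v(u)r+Y_v(u)v,\qquad \dot w=X_w(u)q+Y_w(u)w+G_0\sin\theta,\tag{4}$$
$$[\dot q,\dot r]^{\rm T}=[t_q,t_r]^{\rm T}+\mathbf F(\boldsymbol\nu_r,\theta).\tag{5}$$
Here $\mathbf F$ is a quadratic polynomial in $\boldsymbol\nu_r$ plus a multiple of $\sin\theta$, and
$$X_v=X_{v0}-k_vu,\quad X_w=X_{w0}+k_wu,\quad Y_v=Y_{v0}+Y_{v1}u,\quad Y_w=Y_{w0}+Y_{w1}u.$$

**Assumption 1.** The vehicles are identical, $\mathbf M$ is positive definite, and $d_{11},d_{22},d_{33}>0$. Moreover, $m_{22},m_{33}>m_{11}$ and $m_{11}m_{55}\ne m_{25}^2$.

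**Assumption 2.** $Y_v(u)<0$ and $Y_w(u)<0$ for all $u>0$.

**Assumption 3.** Each vehicle knows the model and a bound $V_{\max}\ge\|\mathbf V_c\|$, and measures its pose and $\boldsymbol\nu_1,q,r$. The vehicles share a clock.

*Remark:* The inequalities $m_{22},m_{33}>m_{11}$ express slenderness and are equivalent to $k_v,k_w<1$. The generic condition $m_{11}m_{55}\neq m_{25}^2$, which is not in [1], means $k_v\ne0$. Assumption 2 is contained in the hypotheses of [1]. It forces $Y_{v1},Y_{w1}\le0$.

It follows that there is a $u_*\ge0$ such that, for all $u>u_*$,
$$k_vX_v(u)<0,\quad u+X_v(u)>0,\quad u-X_w(u)>0,\quad u|Y_w(u)|>|G_0|.\tag{6}$$
We fix any $U_0>u_*$.

## III. Control Objectives

The path $\mathbf p_p(\xi)$ is parametrized by arc length and traversed as $\xi=\xi_0+U_pt$ with $U_p>0$. The formation is given by vectors $\mathbf p_{f,1},\dots,\mathbf p_{f,n}$ with zero sum and by a frame $\mathbf Q(\xi)\in SO(3)$, for instance a path-tangential or a constant one. We assume that $\mathbf p_p$ and $\mathbf Q$ are $\mathcal C^3$ with bounded derivatives of orders one to three. These bounds may be arbitrarily large, and the path may be vertical.

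The nominal *slot* of vehicle $i$ is
$$\mathbf p_{s,i}=\mathbf p_p(\xi)+\boldsymbol\rho_i,\qquad\boldsymbol\rho_i=\mathbf Q(\xi)\mathbf p_{f,i}.$$
Fix a number
$$A>\sup\|\dot{\mathbf p}_p\|+\sup\|\ddot{\mathbf p}_p\|+\max_i\big(\sup\|\dot{\boldsymbol\rho}_i\|+\sup\|\ddot{\boldsymbol\rho}_i\|\big).\tag{7}$$
More generally, we call $\mathcal C^3$ curves $\mathbf p_{s,1}(t),\dots,\mathbf p_{s,n}(t)$ *admissible slots* if their mean is $\mathbf p_p(\xi)$, their first and second derivatives have norm at most $A$, and their third derivatives are bounded. The nominal slots are admissible.

The barycenter is $\mathbf p_b=\frac1n\sum_i\mathbf p_i$. We want $\mathbf p_b-\mathbf p_p(\xi)$, which has the same norm as the path-following error of [1], to converge to zero. Each vehicle should approach the ball of radius $\varepsilon$ about its slot, with bounded velocities and inputs.

## IV. Control System

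We first describe the autopilots, and then the gait, the guidance law, and the generator that turns a velocity command into autopilot references. The vehicle index is omitted where possible.

### A. Attitude Control System

The observer is a copy of (3), a standard construction for contracting dynamics [15]. Its state $\hat{\mathbf P}$ has an arbitrary initial value. Estimates $\hat u,\hat v,\hat w$ are obtained from $\hat{\mathbf P}$ and the measured $q,r$ through the definition of $\mathbf P$. The state evolves by (3) with $\mathbf P,u,v,w$ replaced by their estimates. Put
$$\hat{\boldsymbol\nu}_r=[\hat u,\hat v,\hat w,q,r]^{\rm T},\qquad \hat{\mathbf V}_c=\Pi\big(\mathbf R(\boldsymbol\nu_1-[\hat u,\hat v,\hat w]^{\rm T})\big),$$
where $\Pi$ is the projection onto the ball of radius $V_{\max}$.

Given references $u_d,\theta_d,\psi_d$ and a gain $k_a>0$, define
$$\boldsymbol\zeta=[\tan\theta,\psi]^{\rm T},\quad\boldsymbol\zeta_d=[\tan\theta_d,\psi_d]^{\rm T},\quad\tilde{\boldsymbol\zeta}=\boldsymbol\zeta-\boldsymbol\zeta_d,\quad\mathbf s=\dot{\tilde{\boldsymbol\zeta}}+k_a\tilde{\boldsymbol\zeta}.$$
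We have $\dot{\boldsymbol\zeta}=\mathbf T[q,r]^{\rm T}$ with $\mathbf T={\rm diag}(\sec^2\theta,\sec\theta)$. The inputs are
$$f_u=\dot u_d+\frac{q\hat P_3-r\hat P_2+d_{11}\hat u}{m_{11}}-k_a(\hat u-u_d),\tag{8}$$
$$\begin{bmatrix}t_q\\t_r\end{bmatrix}=-\mathbf F(\hat{\boldsymbol\nu}_r,\theta)+\mathbf T^{-1}\Big(\ddot{\boldsymbol\zeta}_d-\dot{\mathbf T}\begin{bmatrix}q\\r\end{bmatrix}-k_a\dot{\tilde{\boldsymbol\zeta}}-k_a\mathbf s\Big)-(1+\|\hat{\boldsymbol\nu}_r\|^2)\mathbf T\mathbf s.\tag{9}$$
The last term is nonlinear damping in the sense of [16].

### B. Null-Space Gait

The gait has a cruise speed $U\ge U_0$, a relative amplitude $\delta>0$ and a length scale $L>0$. Its phase is $\tau=Ut/L$, and a prime denotes $d/d\tau$. Write $\bar X_v(s)=X_v(Us)/U$, and define $\bar X_w$ and $\bar Y_v$ in the same way. Let
$$u_g=1+\delta\cos\tau,\qquad v_g=\delta(\sin\tau-1),\qquad \psi_g'=\frac{v_g'-L\bar Y_v(u_g)v_g}{\bar X_v(u_g)},\quad\psi_g(0)=0.\tag{10}$$
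By construction, horizontal motion with surge $Uu_g$, sway $Uv_g$ and yaw $\psi_g$ satisfies (4). Each cycle turns the vehicle by $\Psi=\psi_g(2\pi)$. The constant term in $v_g$ makes the vehicle speed up while it slips and slow down while it is aligned. This asymmetry will stabilize the heading.

Identify the horizontal plane with $\mathbb C$, with imaginary unit $\mathrm j$. The gait offset of vehicle $i$ is
$$\mathbf o_i(t)=\frac{L\,e^{2\pi\mathrm j i/n}}{e^{\mathrm j\Psi}-1}\int_\tau^{\tau+2\pi}\big(u_g(s)+\mathrm jv_g(s)\big)e^{\mathrm j\psi_g(s)}\,ds.\tag{11}$$
For $n\ge2$ these offsets sum to zero. The gait thus lies in the null space of the barycenter task.

### C. Line-of-Sight Guidance

Choose any approach speed $K>0$ and any lookahead distance $\Delta>0$, and put
$$\mathbf e=\mathbf p-\mathbf p_s-\mathbf o,\qquad\boldsymbol\sigma(\mathbf z)=\frac{K\mathbf z}{\sqrt{\Delta^2+\|\mathbf z\|^2}}.$$
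The LOS-type correction $\boldsymbol\sigma$ and the current estimate pass through the filter
$$\dot{\mathbf h}_1=\mathbf h_2-\mathbf h_1,\qquad\dot{\mathbf h}_2=-\mathbf h_2-\hat{\mathbf V}_c-\boldsymbol\sigma(\mathbf e+\mathbf h_1+\mathbf h_2+2\hat{\mathbf V}_c),\tag{12}$$
with $\mathbf h_1(0)=\mathbf h_2(0)=\mathbf 0$. The commanded relative velocity, in the inertial frame, is
$$\mathbf v_{\rm cmd}=\dot{\mathbf o}+\mathbf a,\qquad\mathbf a=\dot{\mathbf p}_s+\mathbf h_1.$$
From (12), $\|\mathbf h_1\|,\|\mathbf h_2\|\le K+V_{\max}$. Hence, whatever the vehicle does,
$$\|\mathbf a\|,\ \|\dot{\mathbf a}\|\le A+2K+2V_{\max}.\tag{13}$$

### D. Reference Generator

The generator has states $\theta_d,\psi_d$, with
$$\dot\theta_d=q_d,\quad\dot\psi_d=r_d/\cos\theta_d,\qquad\theta_d(0)=0,\quad\psi_d(0)=2\pi i/n.$$
Set $[u_d,v_d,w_d]^{\rm T}=\mathbf R(\theta_d,\psi_d)^{\rm T}\mathbf v_{\rm cmd}$. With $\mathbf r_v,\mathbf r_w$ evaluated at $(\theta_d,\psi_d)$, differentiation gives
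$$\dot v_d=\mathbf r_v^{\rm T}\dot{\mathbf v}_{\rm cmd}-(u_d+w_d\tan\theta_d)r_d,\qquad\dot w_d=\mathbf r_w^{\rm T}\dot{\mathbf v}_{\rm cmd}+u_dq_d+v_dr_d\tan\theta_d.$$
The references therefore satisfy the unactuated equations (4) if we define $r_d$, and then $q_d$, by
$$\big(u_d+X_v(u_d)+w_d\tan\theta_d\big)r_d=\mathbf r_v^{\rm T}\dot{\mathbf v}_{\rm cmd}-Y_v(u_d)v_d,\tag{14}$$
$$\big(u_d-X_w(u_d)\big)q_d=-\mathbf r_w^{\rm T}\dot{\mathbf v}_{\rm cmd}-v_dr_d\tan\theta_d+Y_w(u_d)w_d+G_0\sin\theta_d.\tag{15}$$
By (12), $\mathbf v_{\rm cmd}$ and its first two derivatives are known functions of time, measurements and controller states. So are $\dot u_d$ and $\ddot{\boldsymbol\zeta}_d$, and there is no algebraic loop. Once the slots are assigned, no vehicle uses the state of another.

## V. Closed-Loop Analysis

Let $\tilde{\mathbf P}=\hat{\mathbf P}-\mathbf P$, $\tilde{\mathbf V}_c=\hat{\mathbf V}_c-\mathbf V_c$, $\tilde{\mathbf h}_k=\mathbf h_k+\mathbf V_c$ and $\boldsymbol\nu_d=[u_d,v_d,w_d,q_d,r_d]^{\rm T}$. The error states of one vehicle are
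$$\tilde{\mathbf X}_1=(\mathbf e,\tilde{\mathbf h}_1,\tilde{\mathbf h}_2),\qquad\tilde{\mathbf X}_2=(\tilde{\mathbf P},\ \hat u-u_d,\ \tilde{\boldsymbol\zeta},\ \mathbf s,\ v-v_d,\ w-w_d).$$
The vector $\tilde{\mathbf X}$ collects these states over the fleet. Assumptions 1–3 and $n\ge2$ are in force throughout this section.

We repeatedly use the following consequence of Gronwall's inequality. Suppose that $x\ge0$ satisfies $\dot x\le(-\lambda_1+\gamma(t))x+De^{-\lambda(t-t_0)}$ almost everywhere, where $\gamma,D\ge0$, $\int_{t_0}^\infty\gamma\le B$ and $\lambda<\lambda_1$. Then
$$x(t)\le e^B\Big(x(t_0)+\frac D{\lambda_1-\lambda}\Big)e^{-\lambda(t-t_0)}.\tag{16}$$

The analysis rests on three lemmas, which concern the gait, the generator and the autopilots. In the first two, $\delta_0$ depends only on the vehicle parameters and $U_0$. The constants $L_0,C_0,c,C_1$ depend only on these and on $\delta$.

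**Lemma 1.** There is a $\delta_0\in(0,1/8]$ with $(1-2\delta_0)U_0>u_*$ such that each $\delta\in(0,\delta_0]$ admits $L_0,C_0>0$ with the following property. For all $U\ge U_0$ and $0<L\le L_0$, the offsets (11) are well defined, and
$$\sum_i\mathbf o_i=\mathbf 0,\qquad\|\mathbf o_i\|\le C_0L,\qquad\dot{\mathbf o}_i=U(u_g+\mathrm jv_g)e^{\mathrm j(\psi_g+2\pi i/n)}.$$

*Proof:* See Appendix II-A.

**Lemma 2.** After decreasing $L_0$, there are $c\in(0,1/4]$ and $C_1>0$ such that the following holds for all $U\ge U_0$ and $0<L\le L_0$. As long as $\mathbf a$ is $\mathcal C^1$ with $\|\mathbf a\|,\|\dot{\mathbf a}\|\le cU$, the solution of the generator exists, the coefficients on the left of (14) and (15) are at least $U/C_1$, and
$$|u_d-U|\le2\delta U,\quad|v_d|,|w_d|\le3\delta U,\quad|\theta_d|\le\delta,\quad|q_d|,|r_d|\le C_1U/L.\tag{17}$$

*Proof:* See Appendix II-B.

By (13), Lemma 2 applies in closed loop if
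$$U\ge\max\Big\{U_0,\ \frac{A+2K+2V_{\max}}c\Big\}.\tag{18}$$
Fix any $\lambda>0$ with
$$\lambda<\min\Big\{1,\ k_a,\ \frac K\Delta,\ \min_{k\le3}\frac{d_{kk}}{m_{kk}},\ |Y_v((1-2\delta)U)|,\ |Y_w((1-2\delta)U)|\Big\}.\tag{19}$$

**Lemma 3.** Let $\delta\le\delta_0$, $L\le L_0$, and let (18) hold. Then the closed loop is forward complete and the inputs are bounded. For each vehicle and all $t\ge t_0\ge0$, the signals
$$\tilde{\mathbf X}_2,\quad\tilde{\mathbf V}_c,\quad\boldsymbol\nu_r-\boldsymbol\nu_d,\quad\theta-\theta_d,\quad\mathbf d:=\mathbf R[u,v,w]^{\rm T}-\mathbf v_{\rm cmd}$$
have norm at most $\Gamma_2(E)E\,e^{-\lambda(t-t_0)}$, where $E=\|\tilde{\mathbf X}_2(t_0)\|$. The function $\Gamma_2$ is continuous and nondecreasing. It does not depend on the positions or on the choice of admissible slots.

*Proof:* See Appendix II-C.

**Theorem 1.** Let $n\ge2$, let Assumptions 1–3 hold, and fix $\delta\in(0,\delta_0]$. Take any path as in Section III, any admissible slots, any $K,\Delta,k_a>0$, and any $\varepsilon\in(0,C_0L_0]$. Choose $U$ according to (18) and set $L=\varepsilon/C_0$. Then, from every initial state of the vehicles, the solution under the controller of Section IV exists for all $t\ge0$ and has the following properties.

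1. There is a continuous nondecreasing $\Gamma$, common to all solutions and admissible slots, such that
$$\|\tilde{\mathbf X}(t)\|\le\Gamma(\|\tilde{\mathbf X}(t_0)\|)\,\|\tilde{\mathbf X}(t_0)\|\,e^{-\lambda(t-t_0)},\qquad t\ge t_0\ge0.\tag{20}$$
2. The path-following and formation errors satisfy
$$\|\mathbf p_b-\mathbf p_p(\xi)\|\le\|\tilde{\mathbf X}\|,\qquad\|\mathbf p_i-\mathbf p_{s,i}\|\le\varepsilon+\|\tilde{\mathbf X}\|.$$
3. All velocities and inputs are bounded, and the current estimates converge exponentially to $\mathbf V_c$. Up to exponentially decaying terms,
$$|u_i-U|\le2\delta U,\quad|v_i|,|w_i|\le3\delta U,\quad|\theta_i|\le\delta,\quad|q_i|,|r_i|\le C_0C_1U/\varepsilon.$$

*Remark:* Inequality (20) is a USGES estimate with the same rate on every ball. The constant $c$ in (18) is independent of the path, $n$, $\Delta$ and $\varepsilon$. For the nominal slots, $A$ can be taken to zero with $U_p$. Hence one cruise speed $U>\max\{U_0,2V_{\max}/c\}$ serves every path, provided that $U_p$ and $K$ are small enough. Alternatively, any $U_p$ can be reached by raising $U$.

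*Proof:* Forward completeness and item 3 follow from Lemmas 2 and 3. Since the offsets sum to zero, $\mathbf p_b-\mathbf p_p(\xi)=\frac1n\sum_i\mathbf e_i$. Together with $\|\mathbf o_i\|\le\varepsilon$, this gives item 2.

For item 1, consider one vehicle and put
$$\mathbf z=\mathbf e+\tilde{\mathbf h}_1+\tilde{\mathbf h}_2,\qquad\mathbf d_h=\boldsymbol\sigma(\mathbf z)-\boldsymbol\sigma(\mathbf z+2\tilde{\mathbf V}_c)-\tilde{\mathbf V}_c,\qquad\mathbf d_z=\mathbf d+\mathbf d_h.$$
From (1) we have $\dot{\mathbf e}=\tilde{\mathbf h}_1+\mathbf d$. With (12) we obtain the cascade
$$\dot{\mathbf z}=-\boldsymbol\sigma(\mathbf z)+\mathbf d_z,\qquad\dot{\tilde{\mathbf h}}_2=-\tilde{\mathbf h}_2-\boldsymbol\sigma(\mathbf z)+\mathbf d_h,\qquad\dot{\tilde{\mathbf h}}_1=-\tilde{\mathbf h}_1+\tilde{\mathbf h}_2.\tag{21}$$
The map $\boldsymbol\sigma$ is $(K/\Delta)$-Lipschitz. Hence $\mathbf d_h$ and $\mathbf d_z$ obey the bound of Lemma 3 up to a constant factor. Almost everywhere,
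$$\frac d{dt}\|\mathbf z\|\le-\frac{K\|\mathbf z\|}{\Delta+\|\mathbf z\|}+\|\mathbf d_z\|.\tag{22}$$
Let $Z=\|\mathbf z(t_0)\|+\int_{t_0}^\infty\|\mathbf d_z\|$. Integrating (22) gives first $\|\mathbf z\|\le Z$, and then
$$\int_{t_0}^\infty\|\mathbf z\|\,dt\le Z(\Delta+Z)/K.$$
Since $1/(\Delta+x)\ge1/\Delta-x/\Delta^2$ for $x\ge0$, we may apply (16) to (22) with $\lambda_1=K/\Delta$ and $\gamma=K\|\mathbf z\|/\Delta^2$. This bounds $\|\mathbf z\|$ as in (20).

Two further applications of (16), with $\lambda_1=1$, give bounds of the same form for $\tilde{\mathbf h}_2$ and $\tilde{\mathbf h}_1$, and thus for $\mathbf e$. Lemma 3 covers $\tilde{\mathbf X}_2$. Summing over the vehicles proves (20). ∎

The freedom to choose admissible slots also gives collision avoidance. We start with the constant offsets
$$\boldsymbol\rho_i^0=\mathbf p_i(0)-\mathbf p_b(0)-\mathbf o_i(0)$$
in place of $\boldsymbol\rho_i$. Let $E_0$ bound the resulting $\|\tilde{\mathbf X}_{2,i}(0)\|$ for all $i$. These initial errors do not depend on the initial positions.

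**Corollary 1.** In the setting of Theorem 1, suppose that $\|\mathbf p_{f,i}-\mathbf p_{f,l}\|>d_{\min}+2\varepsilon$ for $i\ne l$. There is a class-$\mathcal K$ function $d_{\rm sec}$, independent of the initial positions, with the following property. If
$$\|\mathbf p_i(0)-\mathbf p_l(0)\|>d_{\min}+4\varepsilon+d_{\rm sec}(E_0)\qquad(i\ne l),$$
then there are admissible slots, equal to the nominal ones after a finite time, for which $\|\mathbf p_i(t)-\mathbf p_l(t)\|>d_{\min}$ for all $t\ge0$ and $i\neq l$.

*Proof:* All $\mathbf e_i(0)$ coincide, and so do the initial states of (21). The map $\boldsymbol\sigma$ is the gradient of a convex function, hence monotone. Therefore
$$\|\mathbf z_i-\mathbf z_l\|\le\int_0^\infty\|\mathbf d_{z,i}-\mathbf d_{z,l}\|\,dt.$$
By (21), the differences of the filter states are at most $\sup_t\big(\frac K\Delta\|\mathbf z_i-\mathbf z_l\|+\|\mathbf d_{h,i}-\mathbf d_{h,l}\|\big)$. Thus $\|\mathbf e_i-\mathbf e_l\|\le d_{\rm sec}(E_0)$, where $d_{\rm sec}(E_0)$ is a constant multiple of $\Gamma_2(E_0)E_0$. While the offsets are constant, each distance therefore differs from its initial value by at most $4\varepsilon+d_{\rm sec}(E_0)$.

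Choose $\eta>0$ such that all pairwise distances in $(\boldsymbol\rho_i^0)$ and in $(\mathbf p_{f,i})$ exceed $d_1=d_{\min}+2\varepsilon+\eta$. By (20), there is a $T_1$ after which $\|\mathbf e_i\|<\eta/2$ for every admissible continuation of the slots. We keep the offsets constant until $T_1$. It remains to reach the nominal slots while keeping the offsets more than $d_1$ apart.

The zero-sum configurations with two equal points form finitely many subspaces of codimension three. Hence a smooth curve of zero-sum configurations of distinct points joins $(\boldsymbol\rho_i^0)$ to $(\mathbf p_{f,i})$. Multiplying it by a suitable smooth factor, equal to one at both ends, makes all distances exceed $d_1$. We traverse this curve from rest to rest, slowly enough for admissibility, which (7) permits.

Next we rotate the formation slowly to the orientation $\mathbf Q(\xi(T_2))$. The angle is at most $\pi$, so the time needed is bounded independently of $T_2$. For large $T_2$, the rotation ends before $T_2-1$.

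From then on we use the offsets $\boldsymbol\rho_i(\vartheta(t))$. Here $\vartheta$ is the convolution of $\max\{T_2,t\}$ with a smooth even probability density that is supported in $[-1,1]$ and bounded by one. Then $\vartheta=T_2$ for $t\le T_2-1$, $\vartheta=t$ for $t\ge T_2+1$, and $|\dot\vartheta|,|\ddot\vartheta|\le1$. By (7), these slots are admissible. ∎

## VI. Limits of Performance

The next result holds for every controller.

**Proposition 1.** Consider a solution of (1)–(2) with bounded velocities and inputs. Suppose that $u\ge u_{\min}>0$ and $|\theta|\le\theta_{\max}<\pi/2$ for all large $t$.

1. Let $\mathbf V_c=\mathbf 0$, and let $\mathbf p_s$ traverse a horizontal circle of curvature $\kappa$ at constant speed $U_p>0$. If $\mathbf p-\mathbf p_s\to\mathbf 0$, then
$$\kappa\cos\theta_{\max}\le\sup_{u\ge u_{\min}}\big|Y_v(u)/X_v(u)\big|.\tag{23}$$
2. If $\|\mathbf p-\mathbf p_s\|\le\varepsilon_1$ and $\|\dot{\mathbf p}_s-\mathbf V_c\|\le A_1<u_{\min}$ for all large $t$, then
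$$\limsup_{t\to\infty}\sqrt{q^2+r^2}\ge(u_{\min}-A_1)/\varepsilon_1.$$

*Proof:* For item 1, the accelerations are bounded, so Barbalat's lemma gives $\dot{\mathbf p}-\dot{\mathbf p}_s\to\mathbf 0$. Let $\chi$ be the continuous course angle of $\mathbf p_s$, and put $\beta=\chi-\psi$. Then
$$u-U_p\cos\beta\cos\theta\to0,\qquad v-U_p\sin\beta\to0.$$
The first limit shows that $\cos\beta>0$ eventually, so $\beta$ is bounded. The function $v-U_p\sin\beta$ has a bounded second derivative, so $\dot v-U_p\dot\beta\cos\beta\to0$.

Since $\beta$ is bounded, there are times $t_k\to\infty$ with $\dot\beta(t_k)\to0$. Along them, $\dot v\to0$ and $|\dot\psi|\to\kappa U_p$. Pass to a subsequence along which $u,v,\theta$ converge. In the limit, (4) gives
$$|X_v(u)|\,\kappa U_p\cos\theta=|Y_v(u)|\,|v|\le|Y_v(u)|\,U_p,$$
which implies (23).

For item 2, we have $\|\dot{\mathbf r}_u\|=\sqrt{q^2+r^2}$. Hence, for large $t$,
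$$\frac d{dt}\big(\mathbf r_u^{\rm T}(\mathbf p-\mathbf p_s)\big)\ge u_{\min}-A_1-\varepsilon_1\sqrt{q^2+r^2}.$$
The differentiated function is bounded, so the right-hand side cannot stay above a positive constant. ∎

The bound (23) is finite whenever $X_v$ has no zero in $[u_{\min},\infty)$, in particular if $u_{\min}>u_*$. It applies to a single vehicle, and to every member of an exactly kept, vertically stacked formation, whatever the value of $n$. Theorem 1 therefore cannot be extended to $n=1$ or to $\varepsilon=0$, for any choice of speeds with $u_{\min}>u_*$.

In the setting of Theorem 1, item 2 applies with $u_{\min}=U/2$, $A_1=U/4$ and $\varepsilon_1=2\varepsilon$. It gives the lower bound $U/(8\varepsilon)$. The turning rates in the theorem thus have the optimal order at that cruise speed.

## VII. Conclusions and Future Work

Under Assumptions 1–3 and the speed condition (18), two AUVs suffice to remove the curvature, slope and lookahead limits from barycenter path following. The formation can be kept to any positive tolerance, and sufficiently separated vehicles reach it without collisions.

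The constant $c$ comes from a compactness argument, and we have not evaluated it for a particular vehicle. Linear damping and unlimited inputs become less realistic as $U$ grows or $\varepsilon$ shrinks. On gentle paths, the exact-formation methods of [1], [4] need no circling and remain preferable. Natural next steps are to include actuator limits and to find the smallest cruise speed for which the result holds.

## Appendix I. Components of the Dynamical Equations

The last two rows of (2) are
$$m_{34}\dot w+m_{44}\dot q-P_3u+P_1w+d_{43}w+d_{44}q+mgz_g\sin\theta=m_{44}t_q,$$
$$m_{25}\dot v+m_{55}\dot r+P_2u-P_1v+d_{52}v+d_{55}r=m_{55}t_r,$$
where $mgz_g$ is the restoring coefficient. Put $D_v=m_{22}m_{55}-m_{25}^2>0$ and $D_w=m_{33}m_{44}-m_{34}^2>0$. Solving these rows and (3) for the accelerations defines $\mathbf F$ and gives
$$\begin{aligned}
D_vX_v(u)&=m_{25}d_{55}-m_{55}d_{25}-(m_{11}m_{55}-m_{25}^2)u,\\
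D_vY_v(u)&=m_{25}d_{52}-m_{55}d_{22}+m_{25}(m_{22}-m_{11})u,\\
D_wX_w(u)&=m_{34}d_{44}-m_{44}d_{34}+(m_{11}m_{44}-m_{34}^2)u,\\
D_wY_w(u)&=m_{34}d_{43}-m_{44}d_{33}-m_{34}(m_{33}-m_{11})u,\\
D_wG_0&=m_{34}\,mgz_g.
\end{aligned}$$
In particular, $1-k_v=m_{55}(m_{22}-m_{11})/D_v$ and $1-k_w=m_{44}(m_{33}-m_{11})/D_w$.

## Appendix II. Proofs of the Lemmas from Section V

Put $\mu=1/U$ and $I=[1-2\delta,1+2\delta]$. The functions
$$\bar X_v(s)=\mu X_{v0}-k_vs,\qquad\bar X_w(s)=\mu X_{w0}+k_ws,\qquad\bar Y_v(s)=\mu Y_{v0}+Y_{v1}s$$
extend smoothly to $\mu=0$. Take $\delta_0\le1/8$ with $(1-2\delta_0)U_0>u_*$. By (6), $k_v\neq0$ and $k_v,k_w<1$, we have
$$k_v\bar X_v(s)<0,\qquad s+\bar X_v(s)>0,\qquad s-\bar X_w(s)>0\tag{24}$$
on the compact set $s\in I$, $\mu\in[0,1/U_0]$. The gait (10) is therefore smooth in $(\tau,\mu,L)$, including at $\mu=0$ and $L=0$.

### A. Proof of Lemma 1

Let $x=k_v\delta/\bar X_v(1)$, so that $\bar X_v(u_g)=\bar X_v(1)(1-x\cos\tau)$. By (24), $0<|x|<1$. At $L=0$,
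$$\Psi=\frac1{k_v}\int_0^{2\pi}\frac{x\cos\tau}{1-x\cos\tau}\,d\tau=\frac{2\pi}{k_v}\Big(\frac1{\sqrt{1-x^2}}-1\Big)\ne0.$$
This tends to zero with $\delta$, uniformly in $\mu$. We decrease $\delta_0$ so that $0<|\Psi|<\pi$ at $L=0$ for all $\mu$ and all $\delta\le\delta_0$. For fixed $\delta$, compactness then gives an $L_0>0$ such that $|e^{\mathrm j\Psi}-1|$ is bounded away from zero for $(\mu,L)\in[0,1/U_0]\times[0,L_0]$.

Since $|u_g+\mathrm jv_g|\le2$, we obtain $\|\mathbf o_i\|\le4\pi L/|e^{\mathrm j\Psi}-1|\le C_0L$. Differentiating (11) and using $\psi_g(\tau+2\pi)=\psi_g(\tau)+\Psi$ gives the formula for $\dot{\mathbf o}_i$. The offsets sum to zero because the $n$th roots of unity do. ∎

### B. Proof of Lemma 2

In this proof, $C$ denotes positive constants that depend only on the vehicle parameters, $U_0$ and $\delta$.

*Step 1: Scaled equations.* Let $\phi=\psi_d-\psi_g-2\pi i/n$. Let $\boldsymbol\alpha\in\mathbb R^6$ consist of $\mathbf a/U$ and $L\dot{\mathbf a}/U^2$, both rotated about the vertical by $-(\psi_g+2\pi i/n)$. Then $\|\boldsymbol\alpha\|\le Cc$.

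At $(\phi,\theta_d,\boldsymbol\alpha)=\mathbf 0$ we have $(u_d,v_d,w_d)=U(u_g,v_g,0)$. By (24), there is a compact ball $\mathcal N$ about this point, independent of $(\tau,\mu,L)$, on which:

- $|\theta_d|\le\delta$;
- $(u_d,v_d,w_d)/U$ is within $\delta/2$ of $(u_g,v_g,0)$;
- the coefficients on the left of (14) and (15) are at least $U/C$.

Divide (14) and (15) by $U^2/L$. This expresses $Lr_d/U$ and $Lq_d/U$ as smooth functions of $(\tau,\phi,\theta_d,\boldsymbol\alpha,\mu,L)$ on $\mathbb R\times\mathcal N\times[0,1/U_0]\times[0,L_0]$. They are $2\pi$-periodic in $\tau$, hence bounded. All claims of the lemma follow if $(\phi,\theta_d,\boldsymbol\alpha)$ stays in $\mathcal N$.

*Step 2: Heading.* By Step 1, $\phi'=\Phi(\tau,\phi,\theta_d,\boldsymbol\alpha,\mu,L)$ with $\Phi$ smooth and periodic. For $\theta_d=0$ and $\boldsymbol\alpha=\mathbf 0$, equation (14) is equivalent to
$$\bar v'=\bar X_v(\bar u)(\psi_g'+\phi')+L\bar Y_v(\bar u)\bar v,\qquad\bar u+\mathrm j\bar v=(u_g+\mathrm jv_g)e^{-\mathrm j\phi}.$$
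By (10), $\phi=0$ is a solution. To first order, $\bar u=u_g+v_g\phi$ and $\bar v=v_g-u_g\phi$. Hence $\partial\Phi/\partial\phi$ at $(\phi,\theta_d,\boldsymbol\alpha)=\mathbf 0$ equals
$$\Lambda(\tau)=\frac{-u_g'+k_vv_g\psi_g'+L\big(\bar Y_v(u_g)u_g-Y_{v1}v_g^2\big)}{u_g+\bar X_v(u_g)}.$$

We show that the mean $\bar\Lambda$ of $\Lambda$ over a period is negative. Define
$$H(s)=\frac{k_v}{\bar X_v(s)\,(s+\bar X_v(s))}.$$
By (24) and $k_v<1$,
$$\frac{dH}{ds}=\frac{k_v^2(s+\bar X_v)-(1-k_v)k_v\bar X_v}{\bar X_v^2\,(s+\bar X_v)^2}>0\quad\text{on }I.$$
At $L=0$ we have
$$\Lambda=\frac{\delta\sin\tau}{u_g+\bar X_v(u_g)}+\delta^2(\sin\tau-1)\cos\tau\,H(u_g).$$
The terms that are odd in $\tau$ have mean zero, and so does $\cos\tau$. Since $H$ is strictly increasing,
$$\bar\Lambda=-\frac{\delta^2}{2\pi}\int_0^{2\pi}\cos\tau\,\big(H(1+\delta\cos\tau)-H(1)\big)\,d\tau<0.$$
By compactness, we can decrease $L_0$ so that $\bar\Lambda\le-1/C$ for all $(\mu,L)\in[0,1/U_0]\times[0,L_0]$.

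Put $W=\phi\exp\big(-\int_0^\tau(\Lambda-\bar\Lambda)\big)$. The exponential factor is periodic and lies in $[1/C,C]$. On $\mathcal N$, Taylor's theorem gives
$$|W'-\bar\Lambda W|\le C\big(W^2+|\theta_d|+\|\boldsymbol\alpha\|\big).$$
Choose first $W_0>0$ and then $\eta_0>0$ small enough that the conditions
$$|W|\le W_0,\qquad|\theta_d|+\|\boldsymbol\alpha\|\le\eta_0\tag{25}$$
place $(\phi,\theta_d,\boldsymbol\alpha)$ in the interior of $\mathcal N$ and imply $WW'<0$ whenever $|W|=W_0$.

*Step 3: Pitch.* The damping of the pitch over one cycle vanishes as $L\to0$, so the argument of Step 2 would not be uniform in $L$. We instead construct barriers that absorb the fast variation of the surge exactly.

Let $\bar u=u_d/U$, and let $b$ be the vertical component of $\mathbf a/U$, so that $|b|,|\dot b|\le c$. The gait is horizontal, and hence
$$w_d/U=b\sec\theta_d+\bar u\tan\theta_d.$$
The references satisfy the heave equation in (4). Substituting this expression and writing $Y_w=Y_w(u_d)$, we obtain
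$$N(\bar u,\theta_d,b)\,\dot\theta_d+\dot{\bar u}\tan\theta_d=(Y_w\bar u+\mu G_0\cos\theta_d)\tan\theta_d+(Y_wb-\dot b)\sec\theta_d,\tag{26}$$
where
$$N(s,\theta,b)=(s+b\sin\theta)\sec^2\theta-\bar X_w(s).$$
By (24), $1/C\le N\le C$ for $s\in I$ and small $|\theta|,|b|$. The functions $|Y_w(u)|$ and $u|Y_w(u)|$ are nondecreasing for $u>0$. Applying (6) at $(1-2\delta)U_0$, we therefore get, for $\bar u\in I$,
$$|Y_w|\ge1/C,\qquad Y_w\bar u+\mu G_0\cos\theta_d\le-|Y_w|/C.\tag{27}$$

For small $\theta_0>0$ and small $|b|$, define $\Theta_\pm(s,b)$ by
$$\frac{\partial\Theta_\pm}{\partial s}=-\frac{\tan\Theta_\pm}{N(s,\Theta_\pm,b)},\qquad\Theta_\pm(1,b)=\pm\theta_0.$$
Gronwall's inequality, applied to this equation and its variational equation, shows that the solutions exist on $I$ and satisfy
$$\theta_0/C\le\pm\Theta_\pm\le C\theta_0,\qquad|\partial\Theta_\pm/\partial b|\le C.$$
At a time when $\theta_d=\Theta_\pm(\bar u,b)$, the terms containing $\dot{\bar u}$ cancel in the derivative of $\theta_d-\Theta_\pm(\bar u,b)$. By (26) and (27), at such a time
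$$\pm\frac d{dt}\big(\theta_d-\Theta_\pm(\bar u,b)\big)\le|Y_w|\Big(-\frac{\theta_0}C+Cc\Big).\tag{28}$$

*Step 4: Invariance.* Choose $\theta_0$ so that $|\Theta_\pm|\le\eta_0/2$. Then choose $c\le1/4$ so small that the barriers are defined for $|b|\le c$, that $\|\boldsymbol\alpha\|\le\eta_0/2$, and that the right-hand side of (28) is negative. Neither choice depends on $U$ or $L$.

The strict inequalities
$$|W|<W_0,\qquad\Theta_-(\bar u,b)<\theta_d<\Theta_+(\bar u,b)$$
hold at $t=0$. Up to and including a first time at which one of them fails, (25) holds. The state is then in the interior of $\mathcal N$, and $\bar u$ is in the interior of $I$. At that time, Step 2 or (28) shows that the derivative points strictly inward, a contradiction. The state therefore stays in $\mathcal N$. ∎

### C. Proof of Lemma 3

The closed-loop vector field is continuous in time and locally Lipschitz in the state wherever $|\theta|,|\theta_d|<\pi/2$ and the coefficients in (14) and (15) are nonzero. We work on the maximal interval of existence. By (13) and (18), Lemma 2 applies there.

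Call a signal *decaying* if it obeys a bound of the form stated in Lemma 3. Sums and products of decaying signals are decaying. So are their products with the references bounded in (17).

*Observer.* Subtracting (3) from its copy gives
$$\frac12\frac d{dt}\|\tilde{\mathbf P}\|^2=-\sum_{k=1}^3\frac{d_{kk}}{m_{kk}}\tilde P_k^2.$$
Hence $\tilde{\mathbf P}$ and $\hat{\boldsymbol\nu}_r-\boldsymbol\nu_r$ are decaying. The projection $\Pi$ is nonexpansive and fixes $\mathbf V_c$, so $\tilde{\mathbf V}_c$ is decaying.

*Surge.* By (8), $\frac d{dt}(\hat u-u_d)=-k_a(\hat u-u_d)$. Thus $\hat u-u_d$ and $u-u_d$ are decaying.

*Attitude.* Put $\tilde{\mathbf F}=\mathbf F(\boldsymbol\nu_r,\theta)-\mathbf F(\hat{\boldsymbol\nu}_r,\theta)$. By (5) and (9),
$$\dot{\mathbf s}=-k_a\mathbf s-(1+\|\hat{\boldsymbol\nu}_r\|^2)\mathbf T^2\mathbf s+\mathbf T\tilde{\mathbf F}.$$
Since $\mathbf F$ is quadratic, there is a constant $C_F$ with
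$$\|\tilde{\mathbf F}\|\le C_F\sqrt{1+\|\hat{\boldsymbol\nu}_r\|^2}\,\big(\|\tilde{\mathbf P}\|+\|\tilde{\mathbf P}\|^2\big).$$
Young's inequality yields
$$\frac d{dt}\|\mathbf s\|^2\le-2k_a\|\mathbf s\|^2+\tfrac12C_F^2\big(\|\tilde{\mathbf P}\|+\|\tilde{\mathbf P}\|^2\big)^2.$$
By (16), with rate $2\lambda$, the signal $\mathbf s$ is decaying. From $\dot{\tilde{\boldsymbol\zeta}}=\mathbf s-k_a\tilde{\boldsymbol\zeta}$, so are $\tilde{\boldsymbol\zeta}$ and $\dot{\tilde{\boldsymbol\zeta}}$.

In particular, $\tan\theta$ is bounded, so $\theta$ stays away from $\pm\pi/2$. Also, $\theta-\theta_d$ and $\psi-\psi_d$ are decaying. The matrix $\mathbf T^{-1}={\rm diag}(\cos^2\theta,\cos\theta)$ is bounded and Lipschitz in $\theta$, and
$$\begin{bmatrix}q-q_d\\r-r_d\end{bmatrix}=\mathbf T^{-1}(\theta)\dot{\tilde{\boldsymbol\zeta}}+\big(\mathbf T^{-1}(\theta)-\mathbf T^{-1}(\theta_d)\big)\dot{\boldsymbol\zeta}_d.$$
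Hence $q-q_d$ and $r-r_d$ are decaying.

*Sway and heave.* Both the vehicle and the references satisfy (4). For $\tilde v=v-v_d$ this gives
$$\dot{\tilde v}=Y_v(u)\tilde v+\big[X_v(u)r-X_v(u_d)r_d+Y_{v1}(u-u_d)v_d\big].$$
The bracket is decaying, and
$$Y_v(u)\le-|Y_v((1-2\delta)U)|+|Y_{v1}|\,|u-u_d|.$$
Thus (16), with $\gamma=|Y_{v1}|\,|u-u_d|$, shows that $\tilde v$ is decaying. The equation for $w-w_d$ has the same form, with the additional decaying term $G_0(\sin\theta-\sin\theta_d)$. Finally,
$$\mathbf d=\mathbf R(\theta,\psi)[u,v,w]^{\rm T}-\mathbf R(\theta_d,\psi_d)[u_d,v_d,w_d]^{\rm T}$$
is decaying.

These estimates involve the references only through (17). Hence $\Gamma_2$ is independent of the positions and the slots. On bounded time intervals, the estimates confine the state to a compact subset of the domain of the vector field, which proves forward completeness.

The right-hand sides of (12) and the third derivatives of $\mathbf p_s$ and $\mathbf o$ are bounded, so $\ddot{\mathbf v}_{\rm cmd}$ is bounded. By Lemma 2, $\dot u_d$ and $\ddot{\boldsymbol\zeta}_d$ are then bounded, and so are the inputs (8) and (9). ∎
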